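# Universal aggregation of permutations by local modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on permutations is strongly unimodal with margin $q>1$ if every step along a shortest path to its center multiplies the probability by at least $q$. We give one parameter-free algorithm that recovers the center of every such distribution under the Kendall, Cayley, Ulam and item-weighted Ulam distances. At fixed margin it needs polynomial time and sample size for Kendall and Cayley. For the Ulam distances it needs $n^{O(1+\log_q n)}$, which is polynomial when $q\ge n^{\varepsilon}$ and quasi-polynomial for fixed $q$. In contrast, the Ulam median can miss the center even when $q$ is linear in $n$.

The algorithm rests on a structure theorem: the most likely joint position of $O(\log_q n)$ suitable items reveals the order of two of them in the center. For weighted Ulam distances we show that this number of items is necessary, up to a constant factor when $q\ge\log n$ and up to a factor $O(\log\log n)$ for fixed $q$.

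## 1 Introduction

Most guarantees for recovering a ranking from noisy copies assume a parametric noise model. Irurozki and Clémençon [9] asked for a *universal* method: one efficient algorithm whose only assumption is that probability decreases along paths leaving the center. They proposed local search on the empirical depth of [8], for the Kendall, Cayley and Ulam distances.

The assumption does not suffice for that algorithm, because the center need not be a local maximum of the depth (Proposition 3). Returning the most frequent ranking [3] is consistent, but can take exponentially many samples. To our knowledge, no subexponential-time algorithm was known for the whole Ulam class.

**Problem statement: aggregating permutations.** We observe $N$ independent draws from a strongly unimodal distribution $P$ on $\mathfrak S_n$ and must return its center $\sigma_0$. We are told neither the distance nor the margin.

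**Contribution.**

- We give a universal algorithm, with the guarantees in Table 1 (Theorem 4). It is based on a consistency property of the modes of small marginals (Theorem 5).
- For weighted Ulam distances and $\log n\le q\le n$, we show that the order of the marginals needed to identify the center is $\Theta(\log_q n)$ (Corollary 7 and Theorem 8).

For Ulam at constant margin, our running time is quasi-polynomial. This falls short of the polynomial time sought in [9].

## 2 Preliminaries

We write a permutation as a word in which each item of $[n]$ occurs once. In proofs, items are named so that $\sigma_0=1\,2\cdots n$.

### 2.1 Ranking models

A *sorting move* is a step along a shortest path to $\sigma_0$.

- **Kendall:** exchange two adjacent entries that are in decreasing order.
- **Cayley:** exchange two entries so that the transposition distance to $\sigma_0$ drops. Sending a misplaced item $x$ to position $x$ is always such a move.
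- **Ulam:** each item has a weight $w(x)>0$, the cost of removing and reinserting it [4]. An *optimal set* of $\pi$ is an increasing subsequence of maximum weight. The distance to $\sigma_0$ is $w([n])$ minus that weight. A sorting move reinserts an item $x$ and raises the maximum weight by $w(x)$. The usual Ulam distance has $w\equiv1$.

**Definition 1** (UNIMODALITY WITH A MARGIN). *Let $q>1$. A distribution $P$ is $q$-unimodal with center $\sigma_0$ if $P(\pi')\ge qP(\pi)$ for every sorting move $\pi\to\pi'$. We write $\gamma=1-1/q$.*

This quantifies the strong unimodality of [6, 9]. Some margin is needed to exclude the uniform distribution. The condition in [9] is written as an equivalence, and we read it as an implication. Under Ulam, two neighbors can be equidistant from $\sigma_0$, and the equivalence would make each strictly more likely than the other.

The Mallows model $P\propto q^{-d(\sigma_0,\cdot)}$ is $q$-unimodal for each of the three unweighted distances. The class is much larger. It is convex, and it does not constrain moves that preserve the distance.

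| Distance | Radius $r$ | Samples and time |
|---|---|---|
| Cayley | $0$ | polynomial for fixed $q$ |
| Kendall | $\lceil 8/\ln^2q+2/\ln q\rceil$ | polynomial for fixed $q$ |
| Ulam, any weights | $2\lceil\log_q(8n^2/\gamma)\rceil$ | $n^{O(1/\varepsilon)}$ for $q\ge n^\varepsilon$, $\varepsilon\le1$; $n^{O(\log n)}$ for fixed $q$ |

**Table 1.** The radius in Theorems 4 and 5, and the resulting cost.

We use two facts about Ulam moves.

**(U1)** Let $A$ be an optimal set of $\pi$, and let $X$ be disjoint from $A$. Obtain $\pi'$ by reinserting the items of $X$ so that $A\cup X$ is increasing. Then $P(\pi')\ge q^{|X|}P(\pi)$.

Indeed, move the items one at a time. Moving $x$ can raise the maximum weight by at most $w(x)$, and here it does so.

**(U2)** After a sorting move of $x$, every optimal set consists of $x$ and a previously optimal set that avoids $x$.

Indeed, the new set must contain $x$, since its weight exceeds the old maximum. The rest of it was already increasing and has the old maximum weight.

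### 2.2 Aggregation problem

Caragiannis, Procaccia and Shah [2, 3] studied rules that are consistent for whole families of noise models. Our rule can be seen as a local version of their modal ranking rule. Alimohammadi and Asgari [1] recover the center of a Mallows model with an unknown $L_\alpha$ distance.

For Ulam, computing a median is NP-hard [7]. Chakraborty, Das and Krauthgamer [5] recover the center by pairwise majority when each item is moved independently with probability below $1/40$. Joint statistics of small groups of items were used by Mao and Wu [11] for a different purpose, separating the components of a Mallows mixture.

**Definition 2** (MARGINALS). *A placement of $U\subseteq[n]$ is an injection $p$ from $U$ to the positions. Let $\mu_U(p)$ be the probability that every $x\in U$ is at position $p(x)$, and let $\mu_U^*=\max_p\mu_U(p)$. We call $\mu_U$ a marginal of order $|U|$.*

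Note that $\mu_U^*\ge n^{-|U|}$.

### 2.3 Depth functions

The depth of $\sigma$ is a constant minus $L_P(\sigma)=\mathbb E_P\,d(\sigma,\Sigma)$ [8]. The algorithm of [9] stops only at local maxima of the empirical depth.

**Proposition 3** (THE DEPTH CAN MISS THE CENTER). *Let $n$ be even and $1<q\le(n-4)/4$. For the usual Ulam distance, there is a $q$-unimodal $P$ under which a neighbor of $\sigma_0$ is strictly deeper than $\sigma_0$.*

*Proof.* Write $n=2M+4$ and $Z=4\,5\cdots(M+4)$. Consider the words $2\,3\,\alpha\,Z\,\beta$, where $\alpha$ and $\beta$ share the $M$ largest items and $\beta$ is increasing. Insert item 1 either at the front or anywhere between 3 and $Z$.

The unique optimal set is $2,3,Z,\beta$, together with 1 if it is at the front. By (U2), sorting moves stay in this family. So the distribution proportional to $q^{-d(\sigma_0,\cdot)}$ on the family is $q$-unimodal.

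Let $\sigma=2\,3\,1\,4\cdots n$. If 1 is not at the front, a word is one step closer to $\sigma$ than to $\sigma_0$. Otherwise it is at most one step farther. With $W_j=q^jM!/j!$, these two events have probabilities proportional to $\sum_{j=0}^M(M+1-j)W_j$ and $q\sum_{j=0}^MW_j$. The first is larger, because $\sum jW_j\le q\sum W_j$ and $M\ge2q$. ∎

For this $P$, the probability that depth ascent returns $\sigma_0$ tends to zero as $N\to\infty$. The same happens for Kendall with probabilities proportional to $9,6,4$ on $123,213,231$. Mixing in a little of a Mallows model gives examples with full support. Thus Theorems 4 and 5 of [9] need additional hypotheses.

## 3 Contribution: Aggregation by local modes

The mode of a marginal may order two items wrongly. We will show that it orders them correctly once the marginal includes their neighbors in $\sigma_0$, *whatever else it includes*. Those neighbors are unknown, so the algorithm looks for a set whose verdict survives every small enlargement. This selection step is in the spirit of the Le Cam–Birgé tournament between hypotheses.

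**Algorithm 1: Aggregation by local modes**

```
Data: N permutations of n items
k ← floor( (log_n N) / 3 )
for each nonempty set U of at most 2k items:
    mode(U) ← a most frequent placement of U in the sample
for each ordered pair (a, b) of distinct items:
    declare a ≺ b if there is a set U containing a and b, |U| ≤ k,
    such that mode(U ∪ V) puts a before b for every V with |V| ≤ k
Result: ≺ if it is a total order, and any permutation otherwise
```

**Theorem 4** (GUARANTEES FOR ALGORITHM 1). *Let $P$ be $q$-unimodal for one of the distances in Table 1, with corresponding radius $r$. If $N\ge n^{12r+6}$, then Algorithm 1 returns $\sigma_0$ with probability at least*
$$1-N^{4/3}\exp(-\gamma^2N^{1/3}/32).$$
*Its running time is given in Lemma 6.*

The main step is the next theorem. Write $R_x=[x-r,x+r]\cap[n]$ for the items within $r$ places of $x$ in $\sigma_0$.

**Theorem 5** (LOCAL CONSISTENCY OF MODES). *Let $P$ and $r$ be as in Theorem 4. Let $a<b$, and let $U$ be any set containing $R_a\cup R_b$. Every placement $p$ of $U$ that puts $b$ before $a$ satisfies*
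$$\mu_U(p)\le(1-\gamma/2)\,\mu_U^*.$$

*Proof.* Let $E$ be a set of words with placement $p$. Suppose that one fixed rearrangement of the positions multiplies the probability of every word in $E$ by at least $g$. The rearrangement is injective, and all images have the same placement of $U$. Hence
$$P(E)\le\mu_U^*/g.\tag{1}$$

**Cayley.** Some $x\in\{a,b\}$ has $p(x)\ne x$. Exchanging positions $p(x)$ and $x$ is a sorting move for every word with placement $p$. By (1), $\mu_U(p)\le\mu_U^*/q$.

**Kendall.** Call an item *low* if it is below $R_a$ and *high* if it is above $R_a$. Let $I(\pi)$ count the inversions of $\pi$, except those between two low items or two high items. Let $\beta(\pi)$ be the binary word obtained by deleting $R_a$ and recording which entries are low and which are high. Then $I(\pi)\ge\operatorname{inv}(\beta)$.

In $I(\pi)$ sorting moves, we can bring the low items to the front and the high items to the back, preserving their internal orders, and sort $R_a$ between them. This rearrangement depends only on $p$ and $\beta$.

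Binary words with given letter counts and $j$ inversions inject into the partitions of $j$. If $I\ge r$, then $I\ge(r+\operatorname{inv}\beta)/2$. Summing (1) over $\beta$ therefore gives
$$P(\text{placement }p,\ I\ge r)\le\mu_U^*\,q^{-r/2}\prod_{j\ge1}(1-q^{-j/2})^{-1}\le\mu_U^*\,q^{-r/2}e^{4/\ln q}\le\mu_U^*/2.$$
Here we used $\ln\prod_j(1-e^{-sj})^{-1}=\sum_i\frac1{i(e^{si}-1)}\le 2/s$. So we are done unless some word $\pi$ with placement $p$ has $I(\pi)<r$.

In such a word, let $c$ be the last entry before $a$ that exceeds $a$. It exists because $b$ precedes $a$. The entry $c'$ immediately after $c$ satisfies $c'\le a$.

If $c>a+r$, each item of $(a,a+r]$ forms an inversion with $c$ or with $a$. If $c'<a-r$, each item of $[a-r,a)$ forms an inversion with $c'$ or with $c$. Either case gives $I\ge r$. So $c,c'\in R_a\subseteq U$.

Exchanging $c$ and $c'$ is therefore a sorting move for every word with placement $p$, and (1) gives $\mu_U(p)\le\mu_U^*/q$.

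**Ulam.** Whether a move is sorting now depends on the whole word. We show that $p$ nearly determines the optimal set around $a$ and $b$.

Put $t=r/2$, so that $2n^2q^{-t}\le\gamma/4$. Perturb the weights slightly so that all subsets have distinct weights, and let $A(\pi)$ be the resulting unique optimal set. It is also optimal for the original weights. Add fixed sentinels $0$ and $n+1$ at the two ends of every word, and include them in $A(\pi)$.

If $u<v$ belong to $A(\pi)$, then $A(\pi)\cap[u,v]$ is the heaviest increasing subsequence from $u$ to $v$. Otherwise we could splice in a heavier one. Consequently,
$$u,v\in A(\pi)\ \text{ and }\ [u,v]\cap[n]\subseteq U\quad\Longrightarrow\quad A(\pi)\cap[u,v]\text{ is determined by }p,u,v.\tag{2}$$

*Step 1: words whose optimal set misses many nearby items have little mass.* Let $R$ be $R_a$ or $R_b$. Classify the words with placement $p$ and $|R\setminus A(\pi)|\ge t$ by the trace $T=A(\pi)\cap R$.

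By (2), a nonempty trace is determined by its minimum and maximum, so there are at most $n^2$ of them. Given $T$, reinsert the items of $R\setminus T$ in increasing runs. Those below $\min T$ go immediately before $\min T$. Every other run goes immediately after the item of $T$ that precedes it in value. This makes $A(\pi)\cup R$ increasing, and the rearrangement depends only on $p$ and $T$.

If $T$ is empty, reinsert $R$ as one increasing block, immediately after the largest item of $A(\pi)$ below $R$. There are at most $n$ possible insertion places, and we form one class for each.

By (U1) and (1), each of these at most $2n^2$ classes has mass at most $q^{-t}\mu_U^*$. Call a word with placement $p$ *regular* if its optimal set misses fewer than $t$ items of $R_a$ and fewer than $t$ items of $R_b$. The irregular words have total mass at most $(\gamma/2)\mu_U^*$.

*Step 2: all regular words admit the same sorting move.* Let $\pi,\tilde\pi$ be regular and let $x\in\{a,b\}$. Together, their optimal sets miss at most $2t-2$ items of $R_x$. If $x>2t$, the two sets therefore share an item $u\in[x-2t,x-1]$. If $x\le2t$, take $u=0$. In the same way, they share an item $v>x$ that lies in $R_x$, or else $x+2t>n$ and we take $v=n+1$.

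By (2), $A(\pi)$ and $A(\tilde\pi)$ agree on $[u,v]$. So all regular words agree on whether $x\in A(\pi)$. They also agree on the largest item $y<x$ of $A(\pi)$, and $y\in U\cup\{0\}$.

Since $b$ precedes $a$, no increasing subsequence contains both. Hence one fixed $x\in\{a,b\}$ is missed for every regular word. Reinserting $x$ immediately after its $y$ is a sorting move for all of them. By (1), they have total mass at most $\mu_U^*/q$.

Adding the two bounds gives $\mu_U(p)\le(1/q+\gamma/2)\mu_U^*=(1-\gamma/2)\mu_U^*$. ∎

*Proof of Theorem 4.* We have $k\ge4r+2$ and $n^{2k}\le N^{2/3}$. So every set $U$ examined has $N\mu_U^*\ge N^{1/3}$.

Compare the counts of its placements with the threshold $(1-\gamma/4)N\mu_U^*$. By Chernoff's bounds, each of the following events has probability at most $\exp(-\gamma^2N^{1/3}/32)$:

- a given placement of probability $\mu_U^*$ fails to exceed the threshold;
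- a given placement of probability at most $(1-\gamma/2)\mu_U^*$ reaches it.

There are at most $n^{4k}\le N^{4/3}$ pairs $(U,p)$. So, with the stated probability, every empirical mode has probability greater than $(1-\gamma/2)\mu_U^*$.

Assume this, let $a<b$, and put $U_0=R_a\cup R_b$. Then $|U_0|\le k$. By Theorem 5, the empirical mode of every examined superset of $U_0$ puts $a$ before $b$. The choice $U=U_0$ shows that $a\prec b$ is declared. The choice $V=U_0$ shows that $b\prec a$ is not. ∎

**Lemma 6** (Time complexity). *Algorithm 1 runs in time $O(nN+N^{5/3})$, up to logarithmic factors.*

*Proof.* Tabulate the positions in each sample word. Each of the at most $N^{2/3}$ modes is found by sorting $N$ tuples of length $O(\log N)$. There are at most $N^{2/3}$ pairs $(U,V)$, and each concerns $O(\log^2N)$ pairs $(a,b)$. ∎

**Corollary 7.** *Let $P,P'$ be $q$-unimodal with different centers, possibly for different distances, and let $r$ be the larger radius. Some placement of at most $8r+4$ items has probabilities under $P$ and $P'$ that differ by at least $\gamma n^{-8r-4}/2$.*

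*Proof.* Take two items that the centers order differently. Let $U$ be the union of their radius-$r$ neighborhoods in both centers. We may assume that $\mu_U^*$ is at least as large for $P$ as for $P'$. By Theorem 5, a mode for $P$ orders the pair as the center of $P$ does. By Theorem 5 for $P'$, its probability under $P'$ is then at most $(1-\gamma/2)$ times its probability under $P$. ∎

## 4 Marginals of lower order do not suffice

**Theorem 8** (LOWER BOUND ON THE ORDER). *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $q>1$, and let $D\ge1$ be an integer with $(q\log n)^D\le n^c$. There are item weights and two distributions with different centers, both $q$-unimodal for that weighted Ulam distance, under which the probabilities of every placement of at most $D$ items differ by at most $\exp(-n^{1/6})$.*

So no procedure can identify the center from marginals of order $D$ known only to that accuracy.

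The two centers will differ by exchanging two consecutive items $a,b$. Their order matters only inside a narrow window, marked by $\Theta(\log n)$ nested pairs of heavier items. Any $D$ items say little about where this window is. We can therefore cancel the preference for $a$ before $b$ by a small change of the probabilities elsewhere. The cancellation uses truncated inclusion–exclusion, a standard device for matching low-order statistics (see [10]).

### 4.1 Construction

Set
$$Q=12q,\quad L=\lfloor(\log_2n)/30\rfloor,\quad K=3D+1,\quad h=2D+1,\quad M=n^{1/4}.$$
Let $u$ be the largest multiple of $h2^L$ below $n/(QL^4)$, and put $u_\ell=2^{-\ell}u$. For small $c$ and large $n$, we have $D\le L$, $Q\le n^{1/20}$ and $\min(u_L,u/h)\ge\sqrt n$. The symbol $\Lambda$ denotes a quantity $(q\log n)^{O(1)}$ that may change from line to line.

**Items.** For each *layer* $0\le\ell\le L$, *type* $i\in[K]$ and sign, take a pool $X^\pm_{\ell,i}$. It has $h$ items if $\ell=0$ and $2^\ell$ items otherwise. These are the *core* items, and their number $m$ is at most $n^{1/20}$. Add $a,b$ and two barriers $z_1,z_2$. The remaining $F$ items are *fillers*.

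With $X_\ell^\pm=\bigcup_iX^\pm_{\ell,i}$, the center is
$$X_0^-<\dots<X_L^-<a<b<X_L^+<\dots<X_0^+<z_1<z_2<\text{fillers},$$
and each pool is an interval of this order. The weights are $1$ for $a$ and $b$, $n$ for fillers, $n^{L+2-\ell}$ for layer $\ell$, and $n^{L+3}$ for the barriers.

The base-$n$ digits of the weight of a set count its items of each weight. Hence all optimal sets of a word have the same counts. Also, their restrictions to the items above any weight threshold are optimal for the corresponding subword.

**Ladders.** Type $i$ has the *zone* of positions $Z_i=[8iu-3u,\,8iu+4u]$ and the $2^L$ *axes* $8iu+ju_L$, for $0\le j<2^L$. The zones are disjoint.

A *ladder* $\lambda$ of type $i$ consists of an axis $v$ of that type and $H=2h+2L\le8L$ items, called *pins*. The pins are all of $X^\pm_{0,i}$ and one item from each $X^\pm_{\ell,i}$ with $\ell\ge1$.

The pins of layer $\ell$ have *homes* $[v-2u_\ell,v-u_\ell)$ and $(v+u_\ell,v+2u_\ell]$, according to their sign. In layer 0, cut each of these intervals into $h$ equal homes and assign them to the pins in increasing order.

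**Probabilities.** Let $\rho$ be a word on all items except $a,b$. It is *admissible* if $z_1$ precedes $z_2$, and $z_2$ is followed only by fillers, in increasing order. Its optimal sets then consist of the barriers, these final fillers, and core items located before $z_1$. Let $\alpha(\rho)$ be their common size.

Let $\rho_\ell$ be the subword on the barriers and layers $0,\dots,\ell$. We say that $\rho$ *carries* $\lambda$ if, for each $\ell$, every optimal set of $\rho_\ell$ contains all pins of layers at most $\ell$. Put $y_0=8(K+1)u$ and
$$\delta_\lambda(\rho)=|\operatorname{pos}(z_1)-y_0|+\max_{\text{pins }x}\operatorname{dist}(\operatorname{pos}(x),\text{home of }x).$$
For admissible $\rho$, define
$$f(\rho)=Q^{\alpha(\rho)}\sum_{\lambda\text{ carried by }\rho}2^{-\delta_\lambda(\rho)},$$
and put $f(\rho)=0$ otherwise.

Consider a sorting move $\rho\to\rho'$ with $f(\rho)>0$. By (U2), it preserves admissibility and raises $\alpha$ by one. It either leaves $\rho_\ell$ unchanged or is a sorting move for $\rho_\ell$. So, again by (U2), carried ladders remain carried. The moved item is neither a barrier nor a pin of a carried ladder, so each $\delta_\lambda$ grows by at most 2. Thus $f(\rho')\ge(Q/4)f(\rho)$.

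For a full word $\pi$, let $\rho$ be $\pi$ without $a,b$. Let $s(\pi)\in\{0,1,2\}$ be the number of these two items in an optimal set. Put $W(\pi)=Q^{s(\pi)}f(\rho)$.

A sorting move of $a$ or $b$ raises $s$ and fixes $\rho$. Any other sorting move fixes $s$ and is a sorting move for $\rho$. So every sorting move multiplies $W$ by at least $Q/4=3q$.

Fix positions $t<t'$ for $\{a,b\}$. Let $E$ be the set of $\rho$ for which $s=2$ when $a$ comes first. Since $a,b$ are consecutive in the center, exchanging them turns $s=2$ into $s=1$ on $E$, and changes nothing off $E$. The values of $W$ for the two orders therefore differ by
$$g=(Q^2-Q)f\,\mathbf 1_E.$$

**Lemma 9** (Cancellation). *For each $t<t'$ there is a function $\psi$ with $|\psi|\le f/2$ such that the sum of $g-\psi$ over the words $\rho$ with any given placement of at most $D$ items has absolute value at most $F!\exp(-n^{1/5})$.*

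*Proof of Theorem 8.* Let $P$ be proportional to $W(\pi)-\psi_{t,t'}(\rho)\mathbf 1[a\text{ precedes }b]$. This lies between $W/2$ and $3W/2$, so $P$ is $q$-unimodal. Let $P'$ be its image under exchanging $a$ and $b$. As $w(a)=w(b)$, it is $q$-unimodal for the same distance, with a different center.

The normalizing constant is at least $F!/2$. To see this, put $z_1$ at $y_0$, $z_2$ last, one ladder at home and all other core items after $z_1$, and arrange the fillers freely.

For each $t,t'$ and each order of $a,b$, the unnormalized difference $P-P'$ is $\pm(g-\psi)$. Summing Lemma 9 over these at most $n^2$ cases proves the theorem. ∎

### 4.2 Proof of Lemma 9

**Step 1: discard rare terms.** At most $n^{m+1}F!/j!$ admissible words have $j$ final fillers. On them, $f$ and $g$ are at most $e^{O(m\log n)}Q^j$. So the terms of $g$ with $j\ge M$ or $\delta_\lambda\ge M$ have total mass at most
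$$F!\,2^{-M}e^{O(m\log n+Q)},$$
and we discard them.

In a remaining term, $a$ is inserted between the two pins of layer $L$, so the axis satisfies $|v-t|\le3u_L$. At most seven axes qualify. Let $g_v$ be the sum of the remaining terms with axis $v$. It suffices to match the marginals of each $g_v$, up to a similarly small error, by a function bounded by $f/14$.

**Step 2: make the core items independent.** Fix the $j<M$ final fillers and the position of $z_1$, within $M$ of $y_0$. Divide $f$ and $g_v$ by their common factor $Q^{j+2}2^{-|\operatorname{pos}(z_1)-y_0|}$.

Color the free positions independently and uniformly with the $m$ core items, conditioned on using every color. Put each core item at a uniform position of its color, and arrange the remaining fillers uniformly. By symmetry, this generates a uniform arrangement.

Call a coloring *balanced* if each core item lands in each interval $I\subseteq[1,y_0+M]$ of length at least $\sqrt n$ with probability $(1\pm1/L)|I|/n$. By Chernoff's bound, unbalanced colorings have probability at most $\exp(-n^{2/5})$. By the counts in Step 1, we may discard their contribution too.

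Fix a balanced coloring, and regard $f$ and $g_v$ as densities with respect to the resulting law. A *site* is a core item together with a position of its color. Let $\omega$ give the probability that a site is occupied. For a set $Y$ of sites with distinct items, put $\omega(Y)=\prod_{y\in Y}\omega(y)$.

Choose one axis $v_i$ of each type. Let $\mathcal R$ consist of the layer-0 sites before $z_1$ and, for $\ell\ge1$, the layer-$\ell$ sites within $5u_\ell$ of one of $v,v_1,\dots,v_K$. Then
$$\sum_{y\in\mathcal R}\omega(y)=O(L^3u/n)\le1/Q.\tag{3}$$
The *configuration* of a word is its set of occupied sites in $\mathcal R$. By (3), a configuration $Y$ has probability between $\omega(Y)/2$ and $\omega(Y)$. Write $[Y]$ for the law of the word given that configuration.

The function $g_v$ depends only on the configuration. Indeed, suppose that $\rho$ carries a ladder with axis $v$ and $\delta_\lambda<M$, and that $\tilde\rho$ has the same configuration. Then $\rho_0$ and $\tilde\rho_0$ have the same optimal sets. Inductively, an optimal set of $\rho_\ell$ or $\tilde\rho_\ell$ contains the pins of layer $\ell-1$. Its layer-$\ell$ items lie between those pins, hence within $4u_\ell+M\le5u_\ell$ of $v$. So its core items occupy only sites of $\mathcal R$, and the two words have the same optimal sets in the same positions. This determines carrying, $\delta_\lambda$, $\alpha$ and membership in $E$.

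**Step 3: two identities.** Under $[Y]$ the core items are independent, and the law of each is affine in the indicators $\mathbf 1[y\in Y]$. Given the core positions, the probability that some fillers occupy specified positions is a constant times the indicator that these positions are vacant. The vacancy of a position depends only on the core item of its color.

Hence the probability under $[Y]$ of a placement of at most $D$ items is a polynomial $\varphi(Y)$ of degree at most $D$ in these indicators. For every such polynomial and disjoint sets,
$$\varphi(S\cup Y)=\sum_{G\subseteq Y,\ |G|\le D}\beta(G,Y)\,\varphi(S\cup G),\qquad|\beta(G,Y)|\le(|Y|+1)^D,\tag{4}$$
$$\sum_{I\subseteq[D+1]}(-1)^{|I|}\,\varphi\Big(S\cup\bigcup_{i\in I}Y_i\Big)=0.\tag{5}$$
Identity (4) is Möbius inversion, with $\beta(G,Y)=\sum_{G\subseteq T\subseteq Y,\,|T|\le D}(-1)^{|T\setminus G|}$. Identity (5) holds because each monomial misses some $Y_i$.

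Write $\equiv$ for equality of all marginals of order at most $D$.

**Step 4: reduce to small configurations.** A *placed ladder* $\Gamma$ is the set of sites occupied by the pins of a ladder. For a given axis, it is specified by $H$ choices of a site, one for each home.

The sites available for one choice have total probability $(1+O(1/L))\eta$, where $\eta=u/(hn)$ in layer 0 and $\eta=u/n$ in the other layers. This holds whether the pins must be at home or only within $M$ of home. Let $B$ be the product of the $H$ values of $\eta$. Since $H\le8L$, in both cases
$$\sum_\Gamma\omega(\Gamma)=\Theta(B),\qquad\sum_{\Gamma\supseteq G}\omega(\Gamma)\le O(B)\,\Lambda^{|G|}\omega(G).\tag{6}$$

Apply (4), with empty base set, to every configuration $Y$ in $g_v$. We obtain
$$g_v\equiv\sum_{|S|\le D}\xi(S)\,[S],\qquad|\xi(S)|\le\Lambda^DQ^HB\,\omega(S).\tag{7}$$
To check the bound, note that $g_v(Y)$ is at most $Q^{2+|Y|}$ times the number of placed ladders $\Gamma\subseteq Y$ with axis $v$ and pins within $M$ of home. Write $Y=\Gamma\sqcup Y'$, and use $(H+|Y'|+1)^D\le\Lambda^De^{|Y'|}$. Then
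$$|\xi(S)|\le\Lambda^DQ^H\sum_{G\subseteq S}\Big(\sum_{\Gamma\supseteq G}\omega(\Gamma)\Big)\Big(\sum_{Y'\supseteq S\setminus G}(eQ)^{|Y'|}\omega(Y')\Big).$$
By (3), the last factor is at most $e^e(eQ)^D\omega(S\setminus G)$. Now (6) gives (7).

**Step 5: add a new ladder.** Fix $S$ with $|S|\le D$. It contains items of at most $D$ types and has positions in at most $D$ zones. Since $K=3D+1$, we can choose $D+1$ types that it meets in neither way.

For each chosen type $i$, independently draw a placed ladder with axis $v_i$ and all pins at home, with probability proportional to $\omega$. Call these $\Gamma_1,\dots,\Gamma_{D+1}$. They and $S$ use disjoint items.

By (5), $[S]$ is equivalent to a signed sum of the laws $[S\cup\bigcup_{i\in I}\Gamma_i]$ over nonempty $I$. In each term, keep $S$ and the ladder $\Gamma=\Gamma_{\min I}$, and apply (4) to the union of the other ladders. This leaves laws $[S\cup\Gamma\cup G]$ with $|G|\le D$ and coefficients at most $\Lambda^D$ in absolute value.

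Now average over the random ladders. By (6), a given $\Gamma$ is drawn with probability $O(\omega(\Gamma)/B)$. Independently, the other ladders contain a given $G$ with probability at most $\Lambda^D\omega(G)$. Substitute in (7), and sum over $I$ and over the at most $4^D$ ways to split $T=S\cup G$. The factor $B$ cancels, and
$$g_v\equiv\sum_{\Gamma,T}\theta(\Gamma,T)\,[\Gamma\cup T],\qquad|\theta(\Gamma,T)|\le\Lambda^DQ^H\omega(\Gamma\cup T).\tag{8}$$
Here $\Gamma$ is at home and has one of the axes $v_1,\dots,v_K$. The set $T$ has at most $2D$ sites, all outside the zone of $\Gamma$.

Every word with configuration $\Gamma\cup T$ carries the ladder of $\Gamma$. In layer 0, the pins form two increasing blocks of $h=2D+1$ items. A subsequence before $z_1$ that misses a whole block has at most $h+2D<2h$ items of that layer. So every optimal set of $\rho_0$ meets both blocks.

Its other core items lie before or after all the pins. Since pools are intervals of the center, those items are respectively smaller or larger than all the pins. Every pin can therefore be added, so the optimal set already contains all pins of layer 0.

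In each later layer, the only items between the previous pins are the next two pins, and both can be added. Induction proves that the ladder is carried.

**Step 6: average over the axes.** A configuration $Y$ has probability at least $\omega(Y)/2$. So the density at $\rho$ of the right side of (8) is at most, in absolute value,
$$\Lambda^DQ^H\cdot\#\{\lambda\text{ carried by }\rho,\text{ with all pins at home and axis in }\{v_1,\dots,v_K\}\}.$$
Each such ladder contributes at least $Q^H$ to $f(\rho)$.

Average (8) over uniform choices of $v_1,\dots,v_K$. The left side does not change, and each axis is chosen with probability $2^{-L}$. Thus $g_v$ is equivalent to a function bounded by $\Lambda^D2^{-L}f$. For $c$ small enough, $\Lambda^D\le n^{1/40}$, and this bound is at most $f/14$.

Averaging over balanced colorings preserves the bound. Finally, combine the disjoint cases fixed in Step 2 and sum over the at most seven axes $v$. This gives $\psi$. The only errors are the masses discarded in Steps 1 and 2, whose sum is below $F!\exp(-n^{1/5})$. ∎

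## 5 Conclusions and future work

Strong unimodality does not make the center a median, but with a margin it does make the modes of small marginals locally correct. This yields one aggregation rule for the Kendall, Cayley and weighted Ulam distances. For the weighted class and $\log n\le q\le n$, marginals of order $\Theta(\log_qn)$ are necessary and sufficient.

Two questions remain open. The first is whether the Ulam class admits a polynomial-time algorithm at constant margin. Theorem 8 restricts only methods based on low-order marginals and is not a general lower bound on time or sample size. The second is whether Theorem 8 holds with unit weights, since our construction uses unequal weights in an essential way.
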